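\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A short proof that structured prompts embed the space of tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the theorem of Robinson, Dey, and Kushner that a generic autoregressive process, observed through a generic measurement, maps a manifold of single-token queries injectively and immersively into the space of responses. The proof treats the response tokens as unknowns. A failure of injectivity or of immersion then becomes an interpolation problem with more equations than parameters, and a single lemma shows that a generic map solves no such problem. The hypotheses and the conclusion of the theorem are unchanged.
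\end{abstract}

\section{Introduction}
\label{sec:introduction}

A large language model (LLM) represents its tokens as points of a latent space $X$, and extends a text by applying a map $f : X^n \to X$ to the last $n$ of them. A user sees each new point only through a measurement $g : X \to Y$. Robinson, Dey, and Kushner \cite{rdk} proposed to recover the topology of the token subspace by appending each token in turn to a fixed prefix and measuring the first $m$ tokens of the response. Their main theorem says that, for generic $g$ and $f$, this procedure is an injective immersion on a given $d$-dimensional submanifold of $X$, provided that $m \le n$ and $2d < m\min\{\dim Y,\dim X\}$.

The response is built by substituting $f$ into itself repeatedly, so the effect of perturbing $f$ is awkward to follow. We avoid following it. Instead, we list the responses that would violate the theorem, and ask whether $f$ produces any of them. Producing a \emph{given} response only requires $f$ to take prescribed values at prescribed points, and such requirements are easy to count.

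\subsection{Contributions}

We prove \cite[Thm.~1]{rdk} at full strength (Theorem \ref{thm:main}). The manifolds need not be compact, the prefix may contain repeated tokens and may meet the manifold of queries, and $m=1,2$ are allowed. The proof consists of one lemma on generic interpolation, proved here from the parametric form of Sard's theorem, followed by parameter counts. It needs no formula for the Jacobian of an iterate, no stratification of matrices by rank, and no jet or multijet transversality theorem. The same counts cover explicit measurements and stratified token subspaces (Proposition \ref{prop:extension}).

\subsection{Related work}

The only earlier argument for Theorem \ref{thm:main} that we know is in the appendix of \cite{rdk}. It develops a proposition and four lemmas, computes the derivative of the response in block form, and applies the jet and multijet transversality theorems \cite{gg}. Section \ref{sec:discussion} compares the two arguments. Robinson, Dey, and Chiang \cite[Thm.~2]{rdc} give a related statement, in which the whole context window varies and there is no measurement map.

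The theorem descends from the delay embedding theorem of Takens \cite{takens}, and we borrow several ideas from dynamics. Perturbing by polynomials, and reducing interpolation to one variable by a linear projection, are techniques of Sauer, Yorke, and Casdagli \cite{syc}. Navarrete and Viswanath \cite{nv} use Hermite interpolation to perturb the dynamics while the observation stays fixed. They also stress that overlapping orbits are a main difficulty in such proofs. Prescribing a trajectory first and then realizing it by interpolation appears in the work of Kaloshin and Hunt on periodic points \cite[Sec.~7]{kh}.

Our Lemma \ref{lem:interpolation} is a low-order variant of Mather's multijet transversality theorem \cite[Thm.~II.4.13]{gg}, and its proof follows the standard pattern. The contribution of this article is the reduction of Theorem \ref{thm:main} to that lemma, including the treatment of overlapping responses.

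\section{Preliminaries}
\label{sec:preliminaries}

Manifolds are smooth, finite dimensional, Hausdorff, and second countable. The space $C^\infty(M,N)$ may carry either the Whitney or the weak $C^\infty$ topology, since the proof works for both. A property holds for \emph{generic} maps if it holds on a \emph{residual} set, that is, on a countable intersection of dense open sets. Countably many generic properties can therefore be imposed at once.

\begin{definition}[\cite{rdk}]
For smooth $f : X^n \to X$ and $g : X \to Y$, put
\[
(\sigma f)(u_1,\dotsc,u_n) := (u_2,\dotsc,u_n,f(u_1,\dotsc,u_n)),
\]
and let $\mathcal{A}_m(f,g) : X^n \to Y^m$ be the map whose $k$-th component is $g \circ f \circ (\sigma f)^{\circ (k-1)}$.
\end{definition}

Fix a prefix $x_1,\dotsc,x_{n-1} \in X$ and an integer $m$ with $1 \le m \le n$.

\begin{definition}
The \emph{windows} of an arbitrary tuple $y = (y_0,\dotsc,y_m) \in X^{m+1}$ are
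\[
w_k(y) := (x_k,\dotsc,x_{n-1},y_0,\dotsc,y_{k-1}) \in X^n, \qquad 1 \le k \le m,
\]
and its \emph{measurement} is $(g(y_1),\dotsc,g(y_m))$. We call $y$ a \emph{run} of $f$ if
\begin{equation}
\label{eq:run}
f(w_k(y)) = y_k, \qquad 1 \le k \le m.
\end{equation}
\end{definition}

Each query $y_0 \in X$ begins exactly one run. This run depends smoothly on $y_0$, and its measurement is $\mathcal{A}_m(f,g)(x_1,\dotsc,x_{n-1},y_0)$. Notice that the maps $w_k$ do not depend on $f$. Moreover, because $m \le n$, every window still contains the query: $y_0$ occupies slot $n-k+1$ of $w_k(y)$.

\begin{definition}
A subset of a manifold \emph{has at most $s$ parameters} if it is covered by the images of countably many smooth maps from manifolds of dimension at most $s$. These bounds add under cartesian products.
\end{definition}

Besides Hermite interpolation in one variable, we use three textbook facts \cite[Ch.~6]{lee}.
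\begin{description}
\item[(F1)] Every manifold $N$ embeds in some $\mathbb{R}^\nu$. It then has an open neighborhood $\Omega \subseteq \mathbb{R}^\nu$ and a submersion $\rho : \Omega \to N$ that is the identity on $N$.
\item[(F2)] If a smooth map is transverse to an embedded submanifold $\Delta$, then the preimage of $\Delta$ is a (possibly empty) submanifold of the same codimension.
\item[(F3)] (Parametric Sard theorem.) If a smooth map $(a,b) \mapsto F(a,b)$ on a product of manifolds is transverse to $\Delta$, then so is $b \mapsto F(a,b)$ for almost every $a$.
\end{description}

\section{Methods}
\label{sec:methods}

\begin{theorem}[{\cite[Thm.~1]{rdk}}; proved in the Appendix]
\label{thm:main}
Let $X$ and $Y$ be manifolds with $\dim Y = \ell$, let $x_1,\dotsc,x_{n-1} \in X$, and let $Z \subseteq X$ be a submanifold of dimension $d$. Assume that
\[
2d < m\min\{\ell,\dim X\} \le n\min\{\ell,\dim X\}.
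\]
Then there is a residual set $V \subseteq C^\infty(X,Y)$, and for each $g \in V$ a residual set $U \subseteq C^\infty(X^n,X)$, such that for every $f \in U$ the map
\[
A := \mathcal{A}_m(f,g)|_{\{x_1\}\times\dotsb\times\{x_{n-1}\}\times Z} : Z \to Y^m
\]
is a smooth injective immersion. If $Z$ is compact, then $A$ is an embedding.
\end{theorem}

Here is the count behind the proof. Write $D = \dim X$ and $r = \min\{\ell,D\}$. For generic $g$, the pairs of points that $g$ cannot distinguish have at most $2D-r$ parameters. Pairs of tuples that begin in $Z$ and have equal measurements therefore have at most $2d+m(2D-r)$ parameters. For both tuples to be runs, $f$ must satisfy the $2mD$ scalar equations given by \eqref{eq:run}. The hypothesis $2d<mr$ says exactly that
\begin{equation}
\label{eq:count}
2d + m(2D-r) < 2mD.
\end{equation}
Replacing pairs of points by tangent vectors gives the same count for immersion.

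The equations are independent only if the windows are distinct, and coincidences between windows cannot always be perturbed away. For example, take $X = Z = \mathbb{R}$ and a prefix of zeros. Whatever $f$ is, the second window of the query $0$ is the first window of the query $f(0,\dotsc,0)$. However, such a coincidence forces one of the queries to be a prefix token. There are only finitely many of those, and one further count deals with them.

\section{Results}
\label{sec:results}

The proof uses $g$ and $Z$ only through parameter counts, so it also gives the following.

\begin{proposition}[proved in the Appendix]
\label{prop:extension}
Fix a prefix, let $m \le n$, and let $Z \subseteq X$ be a countable union of submanifolds $Z_i$ of dimension at most $d$, where $2d < mr$. Suppose either that $dg$ has rank at least $r$ everywhere, or that $g$ is generic and $r = \min\{\ell,\dim X\}$. Then for generic $f$, the map $A$ is injective on $Z$ and an immersion on each $Z_i$.
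\end{proposition}

A compact stratified token subspace is thus recovered up to homeomorphism without first being placed in a larger manifold. For {\tt Llemma-7B}, the strata considered in \cite{rdk} have dimension at most $14$, and the bounding manifold is taken to have dimension $28$. With $\ell = 3$, Theorem \ref{thm:main} asks for $m \ge 19$, whereas Proposition \ref{prop:extension} asks for $m \ge 10$. Both statements concern generic maps, and neither certifies a particular trained model.

\section{Discussion}
\label{sec:discussion}

Counting responses removes the matrix calculations of \cite{rdk}. It also bypasses three steps in the arXiv version of that argument that need repair.

First, that argument assumes $m \ge 3$, which the hypotheses do not imply. Second, it applies multijet transversality to a map assembled from iterates of $f$, although that map cannot be varied freely. Equations \eqref{eq:run} involve only $f$ itself.

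Third, it takes the critical points of a generic $g$ to be isolated. This fails for all maps near $(s,t) \mapsto (s,t^2)$, since their Jacobian determinants change sign on every segment $\{s\}\times[-1,1]$ with $|s| \le 1$. We count the tangent vectors that $dg$ annihilates, so responses never have to avoid the critical set.

\section*{Appendix: embedding by counting interpolation conditions}

We begin with the only perturbation argument in the article.

\begin{lemma}
\label{lem:interpolation}
Let $M$, $N$, $B$ be manifolds and let $k \ge 1$. For $h \in C^\infty(M,N)$, define $S_h \subseteq B$ and an integer $c$ in either of the following ways.
\begin{enumerate}
\item[(a)] Given smooth maps $p_i : B \to M$ and $q_i : B \to N$ for $1 \le i \le k$, let $S_h$ consist of those $b$ for which the points $p_i(b)$ are distinct and $h(p_i(b)) = q_i(b)$ for all $i$. Put $c = k\dim N$.
\item[(b)] Given smooth maps $p_i : B \to TM$ and $q_i : B \to TN$ for $1 \le i \le k$, let $S_h$ consist of those $b$ for which the $p_i(b)$ are nonzero vectors at distinct points and $dh(p_i(b)) = q_i(b)$ for all $i$. Put $c = 2k\dim N$.
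\end{enumerate}
Then for generic $h$, the set $S_h$ is a (possibly empty) submanifold of codimension $c$. Moreover, any given subset of $B$ with fewer than $c$ parameters is disjoint from $S_h$ for generic $h$.
\end{lemma}

\begin{proof}
The last claim follows from the first by composing the $p_i$ and $q_i$ with each of the maps that cover the subset.

For the first claim, replace $B$ by the open set on which the $p_i(b)$ are distinct points, or nonzero vectors at distinct points. Write $h_* = h$ and $Q = N^k$ in case (a), and $h_* = dh$ and $Q = (TN)^k$ in case (b). Then $S_h$ is the preimage of the diagonal $\Delta \subseteq Q \times Q$, which has codimension $c$, under
\[
F_h(b) := \big( (h_*p_i(b))_i,\ (q_i(b))_i \big).
\]
The manifold $B$ is a countable union of compact sets $K$. By (F2), it suffices to show that the maps $h$ for which $F_h$ is transverse to $\Delta$ at all points of $K$ form a dense open set. This set is open because $K$ is compact and $\Delta$ is closed.

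For density, fix $h$ and a relatively compact open neighborhood $B'$ of $K$. Take $M \subseteq \mathbb{R}^\mu$, $N \subseteq \mathbb{R}^\nu$, and $\rho : \Omega \to N$ as in (F1). Choose a smooth, compactly supported $\chi : M \to \mathbb{R}$ that equals $1$ near the (base) points of all the $p_i(b)$ with $b \in B'$. For $a$ in a small open ball about $0$ in the space of polynomial maps $\mathbb{R}^\mu \to \mathbb{R}^\nu$ of degree less than $2k$, put $h_a := \rho \circ (h + \chi a)$. For $b \in B'$ we have
\begin{equation}
\label{eq:perturb}
(h_a)_*p_i(b) = \rho_*\big( h_*p_i(b) + a_*p_i(b) \big),
\end{equation}
where the sum is taken in $\mathbb{R}^\nu$ or in $T\mathbb{R}^\nu = \mathbb{R}^{2\nu}$.

For each $b$, the linear map $a \mapsto (a_*p_i(b))_i$ is onto. Indeed, choose a linear form $\lambda$ on $\mathbb{R}^\mu$ that separates the $k$ (base) points and, in case (b), annihilates none of the $k$ vectors. Then take $a = \alpha \circ \lambda$, where $\alpha : \mathbb{R} \to \mathbb{R}^\nu$ is a polynomial of degree less than $2k$ whose values and derivatives at the $k$ image points are prescribed by Hermite interpolation.

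Since $\rho$ is locally a projection, $\rho_*$ is a submersion. By \eqref{eq:perturb}, the first component of $F_{h_a}(b)$ is therefore a submersion as a function of $a$, while the second is independent of $a$. Hence $(a,b) \mapsto F_{h_a}(b)$ is transverse to $\Delta$ for $b \in B'$. By (F3), there are arbitrarily small $a$ for which $F_{h_a}$ is transverse to $\Delta$ on $B'$. Finally, $h_a \to h$ in either topology as $a \to 0$, because $h_a = h$ outside the compact support of $\chi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $D = \dim X$, $r = \min\{\ell,D\}$, and $P = \{x_1,\dotsc,x_{n-1}\}$. The hypotheses give $r \ge 1$, $1 \le m \le n$, and \eqref{eq:count}.

\medskip\noindent
\emph{Step 1: the choice of $g$.} For generic $g$, each of the sets
\[
E := \{(u,u') \in X^2 : g(u) = g(u')\}, \qquad E' := \{v \in TX : dg(v) = 0\}
\]
has at most $2D-r$ parameters.

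To see this, apply Lemma \ref{lem:interpolation}(a) to the equations $g(u) = t$, $g(u') = t$ on $X^2 \times Y$. Apply Lemma \ref{lem:interpolation}(b) to the equation $dg(v) = 0_t$ on $TX \times Y$, where $0_t$ is the zero vector at $t$. The solutions with $u \ne u'$, and those with $v \ne 0$, form manifolds of dimension $(2D+\ell)-2\ell \le 2D-r$. Their projections cover $E$ and $E'$ except for the diagonal and the zero section, which have dimension $D \le 2D-r$.

This defines $V$. Fix $g \in V$. From now on, Lemma \ref{lem:interpolation} is applied with $h = f$.

\medskip\noindent
\emph{Step 2: queries taken from the prefix.} For generic $f$, every run $y$ with $y_0 \in P$ satisfies, for each $k = 1,\dotsc,m$,
\begin{equation}
\label{eq:prefix}
y_k \ne y_0 \qquad\text{and}\qquad g(y_k) \notin \{g(y_1),\dotsc,g(y_{k-1})\}.
\end{equation}

Suppose that \eqref{eq:prefix} first fails at $k$. Then $y_0,\dotsc,y_{k-1}$ are distinct, and hence so are the windows $w_1(y),\dotsc,w_k(y)$, which end in these points. The tuple $(y_0,\dotsc,y_k)$ solves the first $k$ equations of \eqref{eq:run}, for which $c = kD$. But the tuples in $P \times X^k$ with $y_k = y_0$, or with $(y_j,y_k) \in E$ for some $1 \le j < k$, have at most $kD-r$ parameters. Lemma \ref{lem:interpolation}(a) excludes such a solution for generic $f$.

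\medskip\noindent
\emph{Step 3: the windows are distinct.} Let $f$ be as in Step 2, and let $y$ and $y'$ be runs, possibly equal, with the same measurement. If $w_j(y) = w_k(y')$, then $j = k$ and $y_0 = y'_0$.

By symmetry, assume that $j \le k$. Slot $n-k+1$ of $w_k(y')$ holds $y'_0$. If $j < k$, the same slot of $w_j(y)$ holds $x_{n-k+j}$, so $y'_0 \in P$. Applying $f$ to the common window gives $y_j = y'_k$, and so $g(y'_k) = g(y_j) = g(y'_j)$, contrary to \eqref{eq:prefix}. Thus $j = k$, and that slot gives $y_0 = y'_0$.

\medskip\noindent
\emph{Step 4: injectivity.} Suppose that two distinct points of $Z$ have the same image under $A$. By Step 3, their runs $y$ and $y'$ have $2m$ distinct windows. The pair $(y,y')$ solves
\[
f(w_k(y)) = y_k, \qquad f(w_k(y')) = y'_k, \qquad 1 \le k \le m,
\]
for which $c = 2mD$. Written as $(y_k,y'_k)_{k=0}^m$, it lies in $Z^2 \times E^m$, which has fewer than $2mD$ parameters by \eqref{eq:count}. Lemma \ref{lem:interpolation}(a) excludes this for generic $f$.

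\medskip\noindent
\emph{Step 5: immersion.} Suppose that $dA(v_0) = 0$ for some nonzero $v_0 \in TZ$. Let $v = (v_0,\dotsc,v_m) \in T(X^{m+1})$ be the derivative of the run as its query moves in the direction $v_0$. Differentiating \eqref{eq:run} gives
\[
df(dw_k(v)) = v_k, \qquad 1 \le k \le m,
\]
for which again $c = 2mD$. The vectors $dw_k(v)$ are nonzero because each has $v_0$ as a component. They are based at distinct points by Step 3 with $y = y'$. But $v$ lies in $TZ \times (E')^m$, which has fewer than $2mD$ parameters by \eqref{eq:count}. Lemma \ref{lem:interpolation}(b) excludes this for generic $f$.

\medskip
In Steps 2, 4, and 5, neither the maps $p_i,q_i$ nor the sets whose parameters we counted depend on $f$. Let $U$ be the intersection of the residual sets obtained in those steps. For $f \in U$, the smooth map $A$ is an injective immersion. If $Z$ is compact, then $A$ is also a closed map, and hence an embedding.
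\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:extension}]
Steps 2--5 apply with $\bigcup_i TZ_i$ in place of $TZ$, provided that $E$ and $E'$ have at most $2D-r$ parameters. For generic $g$, this is Step 1. Suppose instead that $dg$ has rank at least $r$ everywhere. Given $u_0 \in X$, some $r$ components of $g$ in a chart at $g(u_0)$ form a map $\gamma$ that is a submersion near $u_0$. Near any $(u_0,u'_0) \in E$, the set $E$ lies in the submanifold $\gamma(u) = \gamma(u')$. Over a neighborhood of $u_0$, the set $E'$ lies in the submanifold $\ker d\gamma$. Both have dimension $2D-r$, and countably many such neighborhoods suffice.
\end{proof}

\end{document}
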